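# The complexity of prime inequalities for 0–1 linear systems

Claude

*Autonomous unpublished manuscript*

A valid cut for a system of linear inequalities in 0–1 variables is *prime* if no valid cut excludes a strictly larger set of 0–1 points. Hooker's generalized resolution generates all prime cuts, given a test for domination between two inequalities. That test is in coNP, but we show that primality belongs to the second level of the polynomial hierarchy. With coefficients in binary, recognizing a prime cut is $\Pi_2^p$-complete and finding even one is $\Sigma_2^p$-hard, already for systems of two inequalities. Recognition remains $\Pi_2^p$-complete for fixed families of totally unimodular set covering and set packing systems. It is also $\Pi_2^p$-complete, with all numbers in unary, for primality among inequalities of degree at most a given bound. On the positive side, a $\Sigma_2^p$ oracle suffices to strengthen any cut to a prime one in polynomial time. With an NP oracle, a randomized polynomial algorithm strengthens any nontautologous cut until no further strengthening can multiply the number of excluded points by more than $1+\varepsilon$.

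Keywords: Prime implications; cutting planes; polynomial hierarchy.

## 1. Introduction

The prime implications of a set of logical clauses are its strongest consequences, and Quine [13] showed how to generate them. Hooker [6] carried this theory over to linear inequalities in 0–1 variables. One inequality *dominates* another if it excludes every 0–1 point that the other excludes, and a valid inequality is *prime* if no valid inequality strictly dominates it. Hooker proved that two operations, resolution and diagonal summation, generate all prime inequalities of a feasible system. He identified the domination test as the obstacle to using this procedure in general.

Domination is a knapsack problem, so one may ask what happens if we simply hand it to an integer programming solver. For the other familiar notions of a strongest consequence, such an oracle is enough. A prime implication can be recognized, or found, with a linear number of satisfiability tests. A facet of a full-dimensional 0–1 polytope can be recognized with one validity test and one search for affinely independent points [12].

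We show that prime inequalities are different. Our main result concerns systems of two knapsack inequalities with coefficients in binary. It is $\Pi_2^p$-hard to distinguish the case in which these two are the only prime inequalities from the case in which neither is prime. Unless the polynomial hierarchy collapses, it follows that no polynomial algorithm with an NP oracle can recognize a prime inequality or produce a single one. Nor can an algorithm with such an oracle list them in time polynomial in the input length and their number.

The difficulty persists in simple settings. Recognition is $\Pi_2^p$-complete for a fixed family of totally unimodular set covering systems, whose facets can be read off at once, and likewise for set packing. Here only the inequality under test has large coefficients. Deleting one row brings the problem down to coNP, as part of an exact description of the prime inequalities for a class that includes all bipartite graphs. Recognition is again $\Pi_2^p$-complete if primality is taken among inequalities of degree at most a bound given in unary, although domination is then easy.

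We also give an algorithm that strengthens a given cut. With a $\Sigma_2^p$ oracle it reaches a prime inequality in polynomial time, which matches the main result. With an NP oracle and random sampling it reaches an inequality that is prime up to a factor $1+\varepsilon$ in the number of points excluded.

The closest earlier results appear to be the following. Hegedűs and Megiddo [5] showed that it is coNP-complete to decide whether a Boolean formula is equivalent to one inequality. Papadimitriou [11] showed that adjacency on a 0–1 polytope can be coNP-complete, and our main construction can be read as a quantified adjacency problem. Umans [15] showed that the *shortest* implicant problem for formulas is $\Sigma_2^p$-complete, and section 8 is close in spirit to that result. Our other hardness results involve no bound on length or degree.

Sections 2 and 3 contain definitions, and section 4 introduces the subset sum problem used in two of the reductions. Section 5 proves the main result. Sections 6–8 treat the special cases, and section 9 presents the algorithm.

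## 2. Complexity preliminaries

The class $\Pi_2^p$ consists of the properties expressible as $\forall y\,\exists z\,R$, where $y$ and $z$ are strings of polynomial length and $R$ can be checked in polynomial time. Their complements form $\Sigma_2^p$. If a $\Pi_2^p$-hard problem can be solved in polynomial time with an NP oracle, the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$. Numbers are written in binary unless we say otherwise.

It is $\Pi_2^p$-complete to decide $\forall y\,\exists z\,\varphi(y,z)$ when $\varphi$ is a conjunction of clauses with three literals [16]. Write each clause as an equation $l_1+l_2+l_3=1+s+s'$ with two new existential variables, and add the equations with weights $1,4,4^2,\ldots$. This shows that the statement

$$\forall y\in\{0,1\}^k\ \ \exists z\in\{0,1\}^m:\quad py+p'z=t \tag{1}$$

is $\Pi_2^p$-hard to decide for integer data $p,p',t$ (see also [1]).

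Every inequality with real coefficients has the same 0–1 solutions as one whose coefficients are integers of $O(n\log n)$ bits, where $n$ is the number of variables [10]. We may therefore use real coefficients in proofs, and quantify over inequalities as we do over strings of polynomial length.

## 3. Prime inequalities

We follow the terminology of [6]. Let $S$ be a system of inequalities $ax\geqslant a_0$ with integer data. The 0–1 points that satisfy $S$ are *feasible*, and we always assume that there is one. For an inequality $I$, let $V(I)$ be the set of 0–1 points that violate it.

Then $I$ is *valid* if $V(I)$ contains no feasible point. An inequality $J$ *dominates* $I$ if $V(J)\supseteq V(I)$, and it does so *strictly* if the inclusion is proper. The two are *equivalent* if $V(J)=V(I)$. A valid inequality is *prime* if no valid inequality strictly dominates it. A valid member of a class $T$ is *prime with respect to* $T$ if no valid member of $T$ strictly dominates it. A list of prime inequalities is *complete* if every prime inequality is equivalent to one in the list.

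For instance, the system $x_1+x_2\geqslant1$, $x_3+x_4\geqslant1$ has the complete list

$$2x_1+2x_2+x_3+x_4\geqslant3,\qquad x_1+x_2+2x_3+2x_4\geqslant3,$$

as theorem 3 will show. Neither of the original inequalities is prime.

LEMMA 1

The problems of deciding whether an inequality is prime for $S$, and whether a list is a complete list of prime inequalities for $S$, belong to $\Pi_2^p$.

*Proof*

Validity and domination are in coNP. A valid $I$ fails to be prime exactly when there are an inequality $J$ and a point of $V(J)\setminus V(I)$ such that $J$ is valid and dominates $I$. A list $I_1,\ldots,I_m$ of prime inequalities is incomplete exactly when there are a valid $J$ and, for each $i$, a point of $V(J)\setminus V(I_i)$. Both conditions are in $\Sigma_2^p$. □

Call $S$ *integral* if, together with the bounds $0\leqslant x_j\leqslant1$, it defines the convex hull of its feasible points. This holds when its matrix is totally unimodular [14]. Let $q(x)$ be the vector of slacks $ax-a_0$ of the rows of $S$.

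LEMMA 2

If $S$ is integral, every valid inequality is dominated by an inequality $\lambda q(x)\geqslant0$ with $\lambda\geqslant0$.

*Proof*

By Farkas' lemma, the slack of a valid inequality is $\lambda q(x)$ plus a nonnegative combination of the functions $x_j$, $1-x_j$ and $1$. It is therefore at least $\lambda q(x)$ at every 0–1 point. □

## 4. Splitting a subset sum

Let $c=(c_1,\ldots,c_N)$ and $b$ consist of positive integers. We identify subsets of $\{1,\ldots,N\}$ with 0–1 vectors. A subset $h$ is a *half* if $ch=b$, and a subset $d$ is a *double* if $cd=2b$. A double *splits* if it contains a half, in which case it is the sum of two halves. The pair $(c,b)$ is *admissible* if $\sum_jc_j<3b$ and at least one double exists.

For instance, let $b=2$. If $c=(1,1,2)$, the only double splits. If $c=(1,1,3)$, neither double does.

LEMMA 3

It is $\Pi_2^p$-hard to decide whether every double of an admissible pair splits.

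*Proof*

Given (1), we form groups of items, each item having a label in $\mathbb Z\times\mathbb Z^k$. Let $e_j$ be the $j$th unit vector of $\mathbb Z^k$. For $j=1,\ldots,k$ there is a group of four items with labels

$$(0,2e_j),\quad(0,-2e_j),\quad0,\quad0.$$

These are followed by groups of two items with labels $L$ and $-L$, one group for each $L$ among

$$L_0=\Big(\sum_jp_j+\sum_ip'_i-2t,\ \sum_je_j\Big),\qquad L_j=(p_j,e_j),\qquad L'_i=(p'_i,0).$$

An *$s$-selection* is a choice of $s$ items from every group whose labels sum to zero.

In a 2-selection the labels in each group of two cancel. Hence from the $j$th group of four it takes either both nonzero labels, which we record as $y_j=1$, or both zero labels, which we record as $y_j=0$. The 2-selections thus correspond to the vectors $y\in\{0,1\}^k$.

Consider a 1-selection inside the 2-selection $y$. It takes labels $\sigma_0L_0$, $\sigma_jL_j$ and $\sigma'_iL'_i$ for certain signs. Coordinate $j$ can be cancelled by the remaining item exactly when $\sigma_j=\sigma_0(2y_j-1)$. Define $z$ by $\sigma'_i=\sigma_0(2z_i-1)$. The leading coordinate of the sum is then $2\sigma_0(py+p'z-t)$. So the 2-selection $y$ contains a 1-selection exactly when $py+p'z=t$ for some $z$.

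It remains to replace labels by numbers. Let $M$ exceed by 5 the sum of the absolute values of all entries of all labels. Number the groups $1,\ldots,G$ in the order above. Give an item in group $g$ with label $(\delta_0,\ldots,\delta_k)$ the positive weight

$$M^{k+g}+\sum_{i=0}^k\delta_iM^i,\qquad\text{and put}\qquad b=\sum_{g=1}^GM^{k+g}.$$

An integer combination of powers of $M$ with coefficients of absolute value less than $M$ vanishes only if all its coefficients do. The halves are therefore the 1-selections, and the doubles are the 2-selections.

Finally, the labels in each group sum to zero, the last group has two items, and no group has more than four. Hence

$$3b-\sum_jc_j\geqslant M^{k+G}-\sum_{g<G}M^{k+g}>0,$$

and the pair is admissible. □

## 5. The main result

We use a classical observation from threshold logic (see [3,10]). If two points have the same sum as two feasible points, no valid inequality is violated by both.

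THEOREM 1

From an admissible pair one can construct, in polynomial time, a feasible system $S=\{I_1,I_2\}$ with positive coefficients such that:

(i) if every double splits, then $I_1,I_2$ is a complete list of prime inequalities for $S$;

(ii) if some double does not split, then neither $I_1$ nor $I_2$ is prime.

It is therefore $\Pi_2^p$-hard to distinguish these two outcomes.

*Proof*

The variables are $v,v'\in\{0,1\}^N$ and $s_1,s_2\in\{0,1\}$. Write $s=s_1+s_2$ and

$$e=(cv-bs)+3b\,\big(cv'-b(2-s)\big).$$

Since $|cv-bs|<3b$, we have $e=0$ exactly when $cv=bs$ and $cv'=b(2-s)$. Let the system be

$$I_1:\ \ 2e+(s-1)\geqslant0,\qquad\qquad I_2:\ \ 2e-(s-1)\geqslant0.$$

The variables $s_1,s_2$ have coefficients $2b(3b-1)\pm1$, so all coefficients are positive. Both inequalities hold when $e>0$, as happens when all variables are 1. Both fail when $e<0$.

When $e=0$, the points with $s=1$ are feasible, while $I_1$ excludes those with $s=0$ and $I_2$ those with $s=2$. Thus $V(I_i)=\{e<0\}\cup U_i$, where

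$$U_1=\{(0,d',0,0): d'\text{ a double}\},\qquad U_2=\{(d,0,1,1): d\text{ a double}\}.$$

These two sets are nonempty and disjoint.

(i) Take a point of each set, and let $h\subseteq d$ and $h'\subseteq d'$ be halves. Then

$$(0,d',0,0)+(d,0,1,1)=(h,h',1,0)+(d-h,\,d'-h',\,0,1).$$

Both points on the right have $e=0$ and $s=1$, so they are feasible. Hence for valid $J$ the set $V(J)$ misses $U_1$ or $U_2$, which means that $I_2$ or $I_1$ dominates $J$. Neither of $I_1,I_2$ dominates the other. They are therefore prime and form a complete list.

(ii) Let $d^*$ be a double that contains no half, and let $J$ be

$$(N+1)e+\sum_{j\notin d^*}v_j\geqslant1.$$

It is violated by the points with $e<0$ and by those with $e=0$ and $v\subseteq d^*$. None of the latter has $s=1$, because $v$ would then be a half. So $J$ is valid. It excludes all of $V(I_1)$ and also the point $(d^*,0,1,1)$, so $I_1$ is not prime. Putting $v'$ for $v$ in the sum shows in the same way that $I_2$ is not prime.

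The last assertion follows from lemma 3. □

COROLLARY 1

The following hold even for feasible systems of two inequalities.

(a) Recognizing a prime inequality, and recognizing a complete list of prime inequalities, are $\Pi_2^p$-complete.

(b) Every problem in $\Sigma_2^p$ can be solved in polynomial time with any subroutine that returns one prime inequality, of polynomial length, for a given system.

(c) Unless the polynomial hierarchy collapses, no algorithm with an NP oracle produces a complete list in time polynomial in the input length and the number of inequivalent prime inequalities.

*Proof*

Part (a) follows from theorem 1 and lemma 1.

For (b), we first use the subroutine to solve the subset sum problem. Given positive $c$ and $b$, apply it to the two inequalities that express $cx=bx_0$. The origin is feasible, and it is the only feasible point exactly when no subset has sum $b$. In that case every prime inequality excludes all other points. Conversely, an inequality that admits the origin and excludes every unit vector excludes all nonzero points. So we can read off the answer by evaluating the output at the unit vectors, and the subroutine provides an NP oracle.

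Now apply the subroutine to the system of theorem 1, and use this oracle to test whether the output is equivalent to $I_1$ or $I_2$. It is so in case (i) and not in case (ii).

For (c), run the algorithm on the system of theorem 1 for the time allowed when there are two prime inequalities. Case (i) holds exactly when it halts within that time and lists an inequality equivalent to $I_1$. □

The theorem also applies to the stopping test of algorithm P in [6], taken over the class of all inequalities. In case (i) the algorithm can add nothing to $S$. In case (ii) it must add something, by its completeness theorem. It is therefore $\Sigma_2^p$-hard to tell whether another step is possible. For classical resolution the same question is answered by inspecting pairs of clauses.

## 6. Set covering and set packing inequalities

The system in theorem 1 is small, but its convex hull is complicated. We now go to the opposite extreme and consider the set covering system

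$$\begin{aligned}x_0+x_j&\geqslant1,\qquad j=1,\ldots,N,\\ r_1+r_2&\geqslant1,\\ u_1+u_2+u_3&\geqslant1.\end{aligned}\tag{2}$$

Reversing the inequalities gives a set packing system. The matrix consists of the incidence matrix of a forest and one row on separate variables, so it is totally unimodular. Validity can be checked by linear programming, and every facet is given by a row or a bound.

THEOREM 2

Deciding whether a given inequality is prime for the set covering system (2) is $\Pi_2^p$-complete. The same is true for the corresponding set packing system.

*Proof*

Put $w_j=x_0+x_j-1$, $r=r_1+r_2-1$ and $u=u_1+u_2+u_3-1$. As the variables range over 0–1 values, $q=(w,r,u)$ ranges over

$$Z=\big(\{0,1\}^N\cup\{0,-1\}^N\big)\times\{-1,0,1\}\times\{-1,0,1,2\}.$$

The system reads $\sigma q\geqslant0$, with $\sigma=1$ for covering and $\sigma=-1$ for packing. Given an admissible pair, define

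$$\ell(q)=cw+2br+bu,\qquad f(q)=6\sigma\ell(q)-3r+u,$$

and let $I$ be the inequality $f(q)\geqslant0$. All coefficients of $f$ have sign $\sigma$, so $I$ is valid.

On $Z$ we have $|u-3r|\leqslant5$. Hence $f$ has the sign of $\sigma\ell$ wherever $\ell\ne0$. If $f=0$, then $\ell=0$ and $u=3r$, which forces $r=u=0$ and then $w=0$. So $f$ vanishes on $Z$ only at the origin. We claim that $I$ is prime exactly when every double splits.

Suppose first that every double splits. By lemma 2, it is enough to take a linear function $g$ that is negative wherever $f$ is negative on $Z$, and show that it is positive wherever $f$ is positive. If $q\in Z$ has $u\leqslant1$, then $-q\in Z$. Therefore

$$q\in Z,\quad u\leqslant1,\quad f(q)>0\quad\Longrightarrow\quad g(q)>0.\tag{3}$$

For a half $h$ we have $f(-h,0,1)=1$. Every double $d$ is a sum of two halves, so (3) gives

$$g(-d,0,2)>0.\tag{4}$$

A double $d$ exists, and $f(d,-1,0)=3$. By (3) and (4), the point

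$$q_0=(0,-1,2)=(-d,0,2)+(d,-1,0)$$

satisfies $g(q_0)>0$. Note also that $\ell(q_0)=0$.

Now let $q=(w,r,2)\in Z$ have $f(q)>0$. There are three cases.

(a) If $r=1$, then $\ell(q)>0$, so $\sigma=1$. Write $q=(w,1,1)+(0,0,1)$. Since $\sum_jc_j<3b$, both summands have $\ell>0$, and (3) applies to each.

(b) If $r\leqslant0$ and $\ell(q)\ne0$, then $q-q_0=(w,r+1,0)$ lies in $Z$ and has the same value of $\ell$ as $q$. So (3) applies to it, and $g(q)=g(q-q_0)+g(q_0)>0$.

(c) If $r\leqslant0$ and $\ell(q)=0$, then $q=q_0$ or $q=(-d,0,2)$ for a double $d$.

In each case $g(q)>0$, and so $I$ is prime.

Suppose next that a double $d^*$ contains no half. Define

$$g(q)=(4N+6)\,\sigma\ell(q)-(2N+3)r-u-2\sum_{j\notin d^*}w_j.$$

All its coefficients have sign $\sigma$, so $g(q)\geqslant0$ is valid. The terms after the first total at most $4N+5$ in absolute value. Thus $f$ and $g$ agree in sign when $\ell\neq0$. When $\ell=0$ and $r\neq0$, both have the sign of $-r$.

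The only other points with $f<0$ are $(h,0,-1)$ with $h$ a half. There $g=1-2|h\setminus d^*|<0$. So $g(q)\geqslant0$ dominates $I$. It does so strictly, since $f=2$ and $g=-2$ at $(-d^*,0,2)$.

This proves the claim, and lemmas 1 and 3 finish the proof. □

The feasible points of the packing system are the stable sets of a graph whose components are a star, an edge and a triangle. So one cycle in a graph is enough to make recognition $\Pi_2^p$-complete.

## 7. Centered systems

Call a system *centered* if it is integral and every row holds with equality at $(1/2,\ldots,1/2)$. Examples are the vertex cover and stable set systems of bipartite graphs, and all systems of precedence constraints $x_i\geqslant x_j$. For these we can describe the prime inequalities exactly. Write $\bar x$ for the complement of the 0–1 point $x$, and let $E$ be the set of 0–1 points at which every row is tight.

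THEOREM 3

For a centered system, the following statements about a valid inequality $I$ are equivalent.

(i) $I$ is prime.

(ii) For every 0–1 point $x\notin E$, at least one of $x,\bar x$ violates $I$.

(iii) $I$ is equivalent to $\lambda q(x)\geqslant0$ for some $\lambda>0$ such that $\lambda q(x)\neq0$ at every 0–1 point outside $E$.

Recognition of prime inequalities for centered systems is coNP-complete.

*Proof*

We have $q(\bar x)=-q(x)$. An inequality as in (iii) is therefore valid and excludes exactly one point of each complementary pair outside $E$, or $(2^n-|E|)/2$ points in all.

By lemma 2, any valid inequality is dominated by some $\lambda q(x)\geqslant0$ with $\lambda\geqslant0$. A small generic increase in $\lambda$ keeps negative values negative and produces an inequality as in (iii). So every valid inequality is dominated by one of these, and they all exclude equally many points. The equivalences follow.

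Validity and condition (ii) are in coNP. For hardness, delete the last row of (2). The remaining system is centered, and in the notation of section 6 the inequality $cw+br\geqslant0$ satisfies (ii) exactly when no subset of the $c_j$ has sum $b$. □

The theorem also determines how many prime inequalities there can be. Let $\theta(n)$ be the number of inequivalent inequalities in $n$ variables. Zuev [17] proved that $\log_2\theta(n)=(1-o(1))n^2$.

COROLLARY 2

The largest number of inequivalent prime inequalities of a system in $n$ variables is $2^{(1-o(1))n^2}$. The system $x_1\geqslant x_2\geqslant\cdots\geqslant x_n\geqslant x_1$ attains this order.

*Proof*

The upper bound is $\theta(n)$. The displayed system is centered, and its two feasible points form $E$.

Represent an arbitrary inequality in $n-2$ variables as $\sum_{j\leqslant n-2}a_jx_j+a_{n-1}\geqslant0$, with $a_1,\ldots,a_{n-1}$ linearly independent over the rationals. Put $a_n=-\sum_{j<n}a_j$. Then $ax\geqslant0$ is valid and satisfies (ii), so it is prime. Setting $x_{n-1}=1$ and $x_n=0$ recovers the original inequality. There are thus at least $\theta(n-2)$ prime inequalities. □

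The sets excluded in this example are the maximal unbalanced families of [2], whose number was compared with $\theta(n)$ in [4]. By contrast, there are only $3^n$ nontautologous clauses in $n$ variables.

## 8. Extended clauses

Hooker's procedure is intended for classes $T$ within which domination is easy. We show that primality with respect to such a class can still be $\Pi_2^p$-complete.

The *degree* of an integer inequality is its right-hand side after variables have been complemented to make all coefficients nonnegative. Let $T_\beta$ consist of the inequalities of degree at most $\beta$. This class is monotone in the sense of [6], and domination within it can be tested by dynamic programming in time polynomial in $\beta$ and the input length. An *extended clause* is an inequality with coefficients in $\{0,\pm1\}$.

THEOREM 4

Given a feasible system of extended clauses and an integer $\beta$ in unary, it is $\Pi_2^p$-complete to decide whether $x_0\geqslant1$ is prime with respect to $T_\beta$.

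*Proof*

Coefficients larger than the degree can be truncated, so membership follows as in lemma 1.

For hardness, consider $\forall y\,\exists z\,\varphi(y,z)$, where $\varphi$ is a conjunction of clauses, none of which repeats a variable. By adding a new universal variable to every clause we may assume that $\varphi$ is satisfiable. Let $k\geqslant1$ be the number of universal variables, and put $\beta=k+1$.

For each $z_i$ introduce a block of $2k+1$ variables with sum $Z_i$. The system consists of $x_0\geqslant1$, the constraints $k\leqslant Z_i\leqslant k+1$, and the clausal inequalities of $\varphi$ with $Z_i-k$ put for $z_i$. It is a feasible system of extended clauses.

If some $y^*$ admits no $z$, then

$$kx_0+\sum_{y^*_j=0}y_j+\sum_{y^*_j=1}(1-y_j)\geqslant k+1$$

is a valid member of $T_\beta$ that strictly dominates $x_0\geqslant1$.

Suppose instead that every $y$ admits some $z$. Then any assignment to at most $k$ variables other than $x_0$ extends to a feasible point. To see this, complete $y$ arbitrarily and choose $z$ for it. At most $k$ variables of any block are fixed, so the block can be completed to either sum $k$ or $k+1$.

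Now let $J\in T_\beta$ be valid and dominate $x_0\geqslant1$. It is violated whenever $x_0=0$, so the absolute values of its other coefficients sum to less than its degree. It therefore involves at most $k$ variables besides $x_0$. If a point with $x_0=1$ violated $J$, some feasible point would also violate it. Hence $J$ is equivalent to $x_0\geqslant1$. □

## 9. Computing prime and nearly prime inequalities

A chain of strict dominations can be exponentially long, so repeated strengthening need not reach a prime inequality quickly. We avoid this by using a learning algorithm of Maass and Turán [8].

Their *learner* tries to identify an unknown inequality in $n$ variables. It proposes an inequality, receives a 0–1 point at which the proposal and the unknown inequality disagree, and proposes again. It can receive only polynomially many such counterexamples, and its total running time is polynomial in $n$.

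LEMMA 4

Let $A,B\subseteq\{0,1\}^n$. Given the means to optimize linear functions over $A$ and over $B$, one can decide in polynomial time whether some inequality is violated throughout $A$ and satisfied throughout $B$.

*Proof*

Answer each proposal of the learner with a point of $A$ that satisfies it or a point of $B$ that violates it. If there is no such point, the proposal is as required. If a suitable inequality exists, all answers are consistent with it, so this happens within the learner's time bound. If the bound is exceeded, there is none. □

Call a set of points *removable* if some valid inequality excludes all of them. The following algorithm strengthens a valid inequality $I$. It stores a set $A$ as $V(I)$ together with a list of further points.

ALGORITHM Q

*Step 0.* Set $A=V(I)$ and start the learner.

*Step 1.* Let $H$ be the current proposal. If a feasible point violates $H$, or a point of $A$ satisfies $H$, give that point to the learner and repeat step 1.

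*Step 2.* Search for a point $x$ that satisfies $H$ and for which $A\cup\{x\}$ is removable. If one is found, add it to $A$, give it to the learner, and return to step 1.

*Step 3.* Stop with $H$.

The set $A$ is removable throughout. At any moment, all counterexamples given so far are consistent with any valid inequality that excludes the current $A$. The number of rounds is therefore polynomial, however the search in step 2 is made. Whenever step 2 is reached, $H$ is valid and $V(H)\supseteq A\supseteq V(I)$.

Say that a valid inequality $H$ is *$\varepsilon$-prime* if every valid $J$ that dominates it has $|V(J)|\leqslant(1+\varepsilon)|V(H)|$. The error is relative, so the condition is meaningful even when $H$ excludes an exponentially small fraction of the cube.

To find such inequalities we use a theorem of Morris and Sinclair [9]. Let $\Omega$ be the nonempty set of 0–1 solutions of one inequality. Consider the walk that stays put with probability $1/2$, and otherwise flips a random coordinate if the result lies in $\Omega$. There is a polynomial $\tau=\tau(n)$ such that, from any start, the walk is within variation distance $1/4$ of uniform after $\tau$ steps. By the bottleneck bound for Markov chains [7, section 7.2], the number of cube edges joining a subset $W$ of $\Omega$ to $\Omega\setminus W$ is then at least

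$$\frac{n}{2\tau}\min\{|W|,\,|\Omega\setminus W|\}.\tag{5}$$

THEOREM 5

Let $I$ be valid for $S$.

(a) With a $\Sigma_2^p$ oracle, a prime inequality that dominates $I$ can be found in polynomial time.

(b) Suppose $V(I)\neq\emptyset$ and $0<\varepsilon,\delta<1$. With an NP oracle, a randomized algorithm finds a valid inequality that dominates $I$ and is $\varepsilon$-prime with probability at least $1-\delta$. Its time is polynomial in the input length, $1/\varepsilon$ and $\log(1/\delta)$.

(c) No oracle is needed in (b) if $I$ is written in unary and linear functions can be optimized over the feasible points in polynomial time.

*Proof*

Step 1 needs only an NP oracle.

(a) The existence of $x$ in step 2 is a $\Sigma_2^p$ question, since we can guess $x$ together with an inequality that excludes $A\cup\{x\}$. The oracle finds $x$ one coordinate at a time. If there is no such point, $H$ is prime, because any valid inequality that strictly dominated $H$ would supply one.

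(b) In step 2, draw a nearly uniform point of $V(H)$ by the walk, starting where the left-hand side of $H$ is least. Flip a random coordinate to obtain $x$. If $x$ satisfies $H$, test whether $A\cup\{x\}$ is removable, using lemma 4 and the NP oracle.

Suppose $H$ is not $\varepsilon$-prime, and let $J$ witness this. Every point of $V(J)\setminus V(H)$ passes the test. Both this set and $V(H)$ have at least $\varepsilon|V(H)|$ points. Apply (5) with $\Omega=V(J)$ and $W=V(H)$. It shows that a random neighbor of a uniform point of $V(H)$ lies in $V(J)\setminus V(H)$ with probability at least $\varepsilon/(2\tau)$.

Running the walk for $O(\tau\log(4\tau/\varepsilon))$ steps makes the sampling error at most $\varepsilon/(4\tau)$. Each trial then succeeds with probability at least $\varepsilon/(4\tau)$. If $R$ bounds the number of rounds, make $\lceil(4\tau/\varepsilon)\ln(R/\delta)\rceil$ independent trials in each. The probability of ever stopping at an inequality that is not $\varepsilon$-prime is at most $\delta$.

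(c) The oracle in (b) is used only to optimize linear functions over the feasible points and over $V(I)$. When $I$ is in unary, dynamic programming does the latter. □

Part (a) also yields a complete list, with each new member found in time polynomial in the length of the input and of the list so far. We ask the $\Sigma_2^p$ oracle for a valid inequality dominated by no member of the list, and strengthen it.

Lemma 4 shows, finally, that the large coefficients in theorem 2 cannot be avoided unless the hierarchy collapses.

THEOREM 6

If $I$ is written in unary, deciding whether it is prime for an arbitrary system is in coNP.

*Proof*

Suppose a valid $J$ strictly dominates $I$. Write $V(I)=\{f<0\}$ and $V(J)=\{g<0\}$ with $f,g$ affine. After a small perturbation, neither function vanishes at a 0–1 point, and the ratios $f(x)/g(x)$ at these points are distinct. As $\lambda$ increases from 0 to 1, the function $(1-\lambda)f+\lambda g$ turns negative at the points of $V(J)\setminus V(I)$ one at a time, and no other sign changes.

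So a valid $I$ fails to be prime exactly when there is an infeasible point $x\notin V(I)$ such that some inequality excludes precisely $V(I)\cup\{x\}$. Given $x$, lemma 4 tests this condition. Dynamic programming optimizes over $V(I)$. It also optimizes over the solutions of $I$ other than $x$, if we require each coordinate in turn to differ from that of $x$. The point $x$ is thus a certificate that can be checked in polynomial time. Invalidity has such a certificate as well. □

One case is not settled by these results. Corollary 1(b) uses large coefficients, and we do not know whether an NP oracle suffices to find one exactly prime inequality in polynomial time when the system consists of clauses.
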